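# The exact worst-case order of the $m$-step Levenberg–Marquardt method under a local error bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $m$-step Levenberg–Marquardt method uses one matrix $(J^TJ+\lambda I)^{-1}J^T$, with $\lambda=\mu\|F\|^\delta$, for $m$ consecutive steps. Chen, Ma and Su proved that it has order $m+1$ for $1\le\delta\le2$ if the Jacobian is Lipschitz continuous and a local error bound holds. Under the same assumptions, we prove that superlinear convergence is guaranteed if and only if
$$0<\delta<\frac83+\frac{2}{3(3^m-1)},$$
and we find the exact worst-case order throughout this range. At and above the threshold, there are planar systems on which the algorithm converges only linearly, and others on which, without its ratio test, it has cycles arbitrarily close to a solution.

We also consider $C^2$ systems in $\mathbb R^n$ satisfying the error bound at a solution where the Jacobian has rank $0<r<n$. For an open dense set of admissible second derivatives, either order $m+1$ persists for all $\delta\ge1$, or the worst-case loss for $\delta>2$ occurs in single iterations from points arbitrarily close to the solution. The first alternative occurs in this set exactly when $r$ is at most the Radon–Hurwitz number of $n-r$.

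*Keywords:* Systems of nonlinear equations, Levenberg–Marquardt method, Frozen Jacobian, Local error bound, Lower bound

*MSC:* 65H10, 65K05, 90C30

## 1. Introduction

Consider the system
$$F(x)=0,\tag{1}$$
where $F:D\subset\mathbb R^n\to\mathbb R^n$ has a Lipschitz continuous Jacobian $J$. Norms are Euclidean, and $\operatorname{dist}(x)$ is the distance from $x$ to the solution set. We assume the local error bound $\|F(x)\|\ge c\operatorname{dist}(x)$, which allows nonisolated solutions.

One iteration of the $m$-step Levenberg–Marquardt (LM) method starts from $x^{(0)}=x$, forms $\Gamma=(J(x)^TJ(x)+\lambda I)^{-1}J(x)^T$, and computes
$$d^{(i)}=-\Gamma F(x^{(i)}),\qquad x^{(i+1)}=x^{(i)}+d^{(i)}\quad(0\le i<m),\qquad x^+=x^{(m)}.\tag{2}$$
Unless stated otherwise, $\lambda=\mu\|F(x)\|^\delta$ with $\mu,\delta>0$. As in [1], order $p$ means that $\operatorname{dist}(x^+)\le C\operatorname{dist}(x)^p$.

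For $m=1$, Yamashita and Fukushima [2] proved quadratic convergence with $\delta=2$. Fan and Yuan [3] and Fan and Pan [4] treated smaller exponents. Behling and Iusem [5] showed that the error bound makes the rank of $J$ locally constant on the solution set. They also discussed larger exponents, including failure under very weak regularization. The estimate $p\ge\min\{1+\delta,2,4-\delta\}$ for $0<\delta<4$ is contained in [6, Proposition 4].

Reusing a Jacobian goes back to Shamanskii [7]. Under the error bound, Fan [8] obtained order three with two LM steps, and Yang [9] obtained order four with three. General $m$ was treated by Fan [10] and by Chen, Ma and Su [1], whose theorem gives order $m+1$ for $1\le\delta\le2$. Estimates for $m=2$ under Hölderian conditions appear in [11]. We know of no exact orders for $m\ge2$ and $\delta>2$.

We ask how far the theorem of [1] can be extended. The answer is given by
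$$p_m(\delta)=\begin{cases}1+m\delta,&0<\delta\le1,\\ m+1,&1\le\delta\le2,\\ \delta/2+m\,(4-3\delta/2),&2\le\delta\le8/3,\\ \delta/2+3^{m-1}(4-3\delta/2),&\delta\ge8/3.\end{cases}\tag{3}$$
We have $p_m(\delta)>1$ exactly when $\delta<\delta_m$, and $p_m(\delta)>0$ exactly when $\delta<\hat\delta_m$, where
$$\delta_m=\frac83+\frac{2}{3(3^m-1)},\qquad\hat\delta_m=\frac83+\frac{8}{3(3^m-1)}.$$
Thus $\delta_1=3$, $\delta_2=11/4$ and $\delta_3=35/13$.

We prove that $p_m(\delta)$ is the exact worst-case order for $\delta<\delta_m$, and that superlinear convergence can fail for every $\delta\ge\delta_m$. In particular, $[1,2]$ is precisely the range in which order $m+1$ is guaranteed. Each additional step raises $p_m(\delta)$ if $\delta<8/3$ and lowers it if $\delta>8/3$.

For $C^2$ systems, we show that the loss in one iteration is generic unless the rank $r$ at the solution is at most the Radon–Hurwitz number of $n-r$. It is generic, for example, when the solutions form a curve in $\mathbb R^n$ with $n\ge3$. The threshold also matters for $1\le\delta\le2$: on these generic systems, the ball on which the method halves the error has radius of exact order $\mu^{1/(\delta_m-\delta)}$ as $\mu\to0$.

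It is known that a Newton step can be very long near nonisolated solutions; see, for example, [12]. Our lower bounds rest on a feedback between the frozen steps. A long step along the curved solution set creates a residual, and the frozen matrix turns this residual into another tangential step.

Section 2 states the algorithm. Section 3 proves the convergence estimates, and Section 4 shows that they are attained along whole sequences. Section 5 treats smooth systems, and Section 6 concludes.

## 2. The $m$-step Levenberg–Marquardt algorithm

The actual and predicted reductions used in [1] are
$$\mathrm{Ared}=\|F(x)\|^2-\|F(x^+)\|^2,\qquad\mathrm{Pred}=\sum_{i=0}^{m-1}\Big(\|F(x^{(i)})\|^2-\|F(x^{(i)})+J(x)d^{(i)}\|^2\Big).$$
The following is the algorithm of [1], with an arbitrary exponent and zero stopping tolerance.

**Algorithm 2.1.**

*Step 1.* Choose $x_0$, $m\ge1$, $\delta>0$, $\mu_0\ge M>0$ and $0<\kappa_0\le\kappa_1\le\kappa_2<1$. Put $k=0$.

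*Step 2.* Stop if $J(x_k)^TF(x_k)=0$. Otherwise compute $x_k^+$ by (2) with $\lambda=\mu_k\|F(x_k)\|^\delta$, and put $r_k=\mathrm{Ared}/\mathrm{Pred}$.

*Step 3.* Put $x_{k+1}=x_k^+$ if $r_k\ge\kappa_0$, and $x_{k+1}=x_k$ otherwise.

*Step 4.* Let $\mu_{k+1}$ be $4\mu_k$ if $r_k<\kappa_1$, $\max\{\mu_k/4,M\}$ if $r_k>\kappa_2$, and $\mu_k$ otherwise. Increase $k$ and return to Step 2.

**Lemma 2.2.** *There is $\theta_0\in(0,1/4]$, depending only on $m$ and $\kappa_2$, with the following property. If $F(x_k)\ne0$ and $\|F(x_k^{(i)})\|\le\theta_0\|F(x_k)\|$ for $1\le i\le m$, then the algorithm does not stop at $x_k$, and $r_k>\kappa_2$.*

*Proof.* The first step is nonzero, so $J(x_k)^TF(x_k)\ne0$. Each $d^{(i)}$ minimizes $\|F(x_k^{(i)})+J(x_k)d\|^2+\lambda\|d\|^2$, so $\mathrm{Pred}\ge\lambda\|d^{(0)}\|^2>0$. Dropping the negative terms of $\mathrm{Pred}$ gives $r_k\ge(1-\theta_0^2)/(1+m\theta_0^2)$, which exceeds $\kappa_2$ for small $\theta_0$. ∎

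## 3. The local convergence

**Assumption 3.1.** The point $x^*$ solves (1). On a ball around $x^*$, the Jacobian is Lipschitz continuous and $\|F(x)\|\ge c\operatorname{dist}(x)$ for some $c>0$.

This assumption is in force from now on. The letter $C$ denotes constants that may depend on $F$, $x^*$, $m$ and fixed parameters. We write $f\asymp g$ if $C^{-1}g\le f\le Cg$, and $f\sim g$ if $f/g\to1$. Near $x^*$ we have $\|F(x)\|\asymp\operatorname{dist}(x)$.

Put $J_*=J(x^*)$ and $r=\operatorname{rank}J_*$. The theorem of Behling and Iusem [5] states that
$$\operatorname{rank}J(\bar x)=r\quad\text{for every solution $\bar x$ sufficiently close to }x^*.\tag{4}$$

### 3.1. Properties of the trial step

For later use, we allow a matrix $H$ in place of $J(x)$. Write its singular value decomposition as $H=\sum_j\sigma_ju_jv_j^T$, with $\sigma_1\ge\dots\ge\sigma_n$, and put
$$\Gamma=(H^TH+\lambda I)^{-1}H^T=\sum_j\gamma_jv_ju_j^T,\qquad\gamma_j=\frac{\sigma_j}{\sigma_j^2+\lambda},\qquad Q=\sum_{j>r}u_ju_j^T.$$
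The value $\lambda=0$ is allowed if $H$ is invertible. Splitting the decomposition at $r$ follows [3].

**Lemma 3.2.** *Fix $K>0$. Let $\bar x$ be a solution close to $x^*$, let $\varepsilon>0$ be small, and suppose that $\|x-\bar x\|+\|H-J(\bar x)\|\le K\varepsilon$. Then $\gamma_j\le C$ for $j\le r$. For $y$ close to $x^*$ and $\tau=\varepsilon+\|y-x\|$,*
$$\|QF(y)\|\le C\tau\|F(y)\|,\qquad\|(I-H\Gamma)F(y)\|\le C(\lambda+\tau)\|F(y)\|.\tag{5}$$

*Proof.* Since $H$ is close to $J_*$, the values $\sigma_1,\dots,\sigma_r$ are bounded away from zero. By (4), $\|QH\|\le K\varepsilon$.

Let $\bar y$ be a solution nearest to $y$. Then $\|y-\bar y\|\le\|y-\bar x\|\le C\tau$, so $\|J-H\|\le C\tau$ on the segment $[\bar y,y]$. Hence
$$F(y)=H(y-\bar y)+O(\tau\|y-\bar y\|).$$
Applying $Q$ and the error bound gives the first inequality. The second follows from it and from $I-H\Gamma=\sum_j\lambda(\sigma_j^2+\lambda)^{-1}u_ju_j^T$. ∎

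**Lemma 3.3.** *Fix $K\ge1$. Let $x$ be close to $x^*$, with $e=\operatorname{dist}(x)>0$, and take $H=J(x)$ and $0\le\lambda\le1$. Suppose that*
$$0<s\le e,\qquad\lambda e\le Ks,\qquad\|\Gamma\|\le K/s.$$
*Put $q=e^4/s^3$ and $T=(s\max\{q,q^{3^{m-1}}\})^{1/2}$. If $T$ is sufficiently small, then $\|x^{(i)}-x\|\le CT$ for $i\le m$, and*
$$\|F(x^+)\|\le C\begin{cases}(\lambda e+sq)(\lambda+q)^{m-1},&q\le1,\\ s\,q^{3^{m-1}},&q\ge1.\end{cases}\tag{6}$$

*Proof.* Put $f_i=\|F(x^{(i)})\|$ and $\tau_i=e+\sum_{j<i}\|d^{(j)}\|$. Apply Lemma 3.2 with $\varepsilon=e$ and with $\bar x$ nearest to $x$. Since $\tau_i\ge s$,
$$\tau_{i+1}-\tau_i=\|d^{(i)}\|\le Cf_i+\frac Ks\|QF(x^{(i)})\|\le C\tau_if_i/s.\tag{7}$$
On $[x^{(i)},x^{(i+1)}]$ we have $\|J-H\|\le C\tau_{i+1}$. Therefore
$$f_{i+1}\le C(\lambda+\tau_i)f_i+C\tau_{i+1}\|d^{(i)}\|\le C(\lambda+\tau_i\tau_{i+1}/s)f_i.\tag{8}$$
These estimates hold while the points stay near $x^*$. The inductions below give $\tau_{i+1}\le CT$ before (8) is used, which ensures this.

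Let $T_1=e^2/s=\sqrt{sq}\ge e$. Since $f_0\le Ce$, we get $\tau_1\le CT_1$ and $f_1\le C(\lambda e+sq)$.

If $q\le1$, then $f_1\le Cs$. Induction in (7) and (8) gives $f_i\le Cs$, $\tau_{i+1}\le CT_1$ and $f_{i+1}\le C(\lambda+q)f_i$ for $1\le i<m$. This proves the first case.

If $q\ge1$, define $T_{i+1}=T_i^3/s$, so that $T_i^2=sq^{3^{i-1}}\ge s$. The bounds $\tau_i\le CT_i$ and $f_i\le CT_i^2$ hold for $i=1$. If they hold for $i$, then
$$\tau_{i+1}\le C(T_i+T_i^3/s)\le CT_{i+1},\qquad f_{i+1}\le C(1+T_iT_{i+1}/s)T_i^2\le CT_{i+1}^2.$$
This proves the second case. ∎

### 3.2. Convergence order

**Theorem 3.4.** *Let Assumption 3.1 hold.*

*(a) Let $0<\delta<\hat\delta_m$, and let $\mu$ range over a compact subset of $(0,\infty)$. For all nonsolutions $x$ sufficiently close to $x^*$,*
$$\operatorname{dist}(x^+)\le C\operatorname{dist}(x)^{p_m(\delta)}.\tag{9}$$

*(b) If $0<\delta<\delta_m$ and $x_0$ is sufficiently close to $x^*$, Algorithm 2.1 accepts every step. It either stops at a solution or converges to one, with order $p_m(\delta)>1$.*

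*Proof.* (a) We have $\lambda\asymp e^\delta$ and $\|\Gamma\|\le1/(2\sqrt\lambda)$, so we may take $s=e^{\max\{1,\delta/2\}}$ in Lemma 3.3.

- If $\delta\le2$, then $q=T=e$, and (6) gives $Ce(\lambda+e)^m$.
- If $2\le\delta\le8/3$, then $q=e^{4-3\delta/2}\le1$ and $T^2=e^{4-\delta}$. Also $\lambda\le Cq$ and $\lambda e\le Csq$, so (6) gives $Csq^m$.
- If $8/3\le\delta<\hat\delta_m$, then $q\ge1$, and (6) gives $CT^2=Ce^{p_m(\delta)}$.

In each case $T\to0$ as $e\to0$, and (9) follows.

(b) Let $\mu\in[M,\mu_0]$. For $i\le m$ we have $p_i(\delta)>1$, so part (a) with $i$ steps gives $\|F(x^{(i)})\|=o(\|F(x)\|)$. By Lemma 2.2, near $x^*$ the step is accepted and $\mu$ does not increase. Moreover, $\operatorname{dist}(x^+)\le e/2$ and $\|x^+-x\|\le CT\le C\sqrt e$. By induction, the iterates stay near $x^*$ and their path has length at most $C\sqrt{\operatorname{dist}(x_0)}$. They therefore converge to a solution. ∎

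## 4. The lower bounds

### 4.1. A scalar recurrence for the frozen steps

In this subsection $F$ is $C^2$ near $x^*$. Let $B=F''(x^*)$, and let $Q_*$ be the orthogonal projector onto $\ker J_*^T$.

For $\xi\in\ker J_*$, apply (5) with $x=x^*$, $H=J_*$ and $y=x^*+\varepsilon\xi$. Since $F(y)=\frac12\varepsilon^2B(\xi,\xi)+o(\varepsilon^2)$, we obtain $Q_*B(\xi,\xi)=0$. By polarization,
$$Q_*B(\xi,\xi')=0\qquad(\xi,\xi'\in\ker J_*).\tag{10}$$
For unit vectors $\xi\in\ker J_*$ and $\eta\in\ker J_*^T$, define
$$\nu=\tfrac12J_*^\dagger B(\xi,\xi),\qquad b=-\eta^TB(\nu,\xi),\tag{11}$$
where $\dagger$ denotes the pseudoinverse. By (10), $J_*\nu=\frac12B(\xi,\xi)$. This vector is nonzero if $b\ne0$.

**Lemma 4.1.** *Suppose that $b>0$. Consider a sequence of data $(\varepsilon,\sigma,\lambda,x,H)$ with $\varepsilon\downarrow0$, $0<\sigma=o(\varepsilon)$ and $0\le\lambda=O(\sigma^2)$, such that*

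*(i) $\|x-x^*\|+\|H-J_*\|=O(\varepsilon)$;*

*(ii) $H$ is invertible, $\sigma H^{-1}\to\xi\eta^T$, and $\sigma_{n-1}(H)\ge\varepsilon/C$;*

*(iii) $a:=\varepsilon^{-2}\eta^T\big(H(x-x^*)-F(x)\big)\ge1/C$.*

*Put $A=\sigma/(\sigma^2+\lambda)$, and define*
$$t_0=0,\qquad t_1=aA\varepsilon^2,\qquad w_i=t_i^2-t_{i-1}^2,\qquad t_{i+1}=t_i+bAt_iw_i\quad(i\ge1).\tag{12}$$
*If $t_m\to0$, then the steps (2), formed with $H$, satisfy*
$$d^{(i-1)}=(t_i-t_{i-1})(\xi+o(1)),\qquad F(x^{(i)})=w_i(J_*\nu+o(1))\qquad(1\le i\le m).\tag{13}$$

*Proof.* By (ii), $\sigma_n\sim\sigma$ and $v_nu_n^T\to\xi\eta^T$. After a simultaneous change of signs, $v_n\to\xi$ and $u_n\to\eta$. Also $\gamma_n\sim A\asymp1/\sigma$, while $\gamma_j=O(1/\varepsilon)$ for $j<n$. Lemma 3.2 with $\bar x=x^*$ gives
$$-\Gamma F(y)=-A\,\big(u_n^TF(y)\big)(\xi+o(1))+O(\tau\|F(y)\|/\varepsilon).\tag{14}$$
Put $\Delta_i=t_{i+1}-t_i>0$, and note that $\varepsilon=o(t_1)$.

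*The first step.* By (i), $H(x-x^*)-F(x)=O(\varepsilon^2)$. Since $\|u_n^TH\|=\sigma_n=o(\varepsilon)$, we get $u_n^TF(x)=-(a+o(1))\varepsilon^2$. The remainder in (14) is $O(\varepsilon)$, so $d^{(0)}=t_1(\xi+o(1))$.

*From a step to the next residual.* Suppose that the formulas hold for $d^{(0)},\dots,d^{(i)}$ and, if $i\ge1$, for $F(x^{(i)})$. Uniformly for $0\le\vartheta\le1$,
$$J(x^{(i)}+\vartheta d^{(i)})-H=(t_i+\vartheta\Delta_i)B(\xi,\cdot)+o(t_{i+1}).$$
Since $(t_i+\Delta_i/2)\Delta_i=w_{i+1}/2$, integration gives
$$F(x^{(i+1)})=(I-H\Gamma)F(x^{(i)})+w_{i+1}(J_*\nu+o(1)).$$
By (5), the first term is $O(\varepsilon^2)=o(w_1)$ if $i=0$. If $i\ge1$, it is $O(t_iw_i)=O(\sigma\Delta_i)=o(w_{i+1})$. This proves the formula for $F(x^{(i+1)})$.

*From a residual to the next step.* Suppose that (13) holds up to some $i$ with $1\le i<m$. Let $y=x^{(i)}$, let $\bar y$ be a nearest solution, and put $h=y-\bar y$. The error bound gives $\|h\|=O(w_i)=o(t_i)$. Integrating $J$ along $[\bar y,y]$, we find
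$$F(y)=Hh+t_iB(\xi,h)+o(t_iw_i).\tag{15}$$
In particular, $J_*h=w_i(J_*\nu+o(1))$. So the component of $h$ orthogonal to $\ker J_*$ is $w_i(\nu+o(1))$, and (10) gives $\eta^TB(\xi,h)=-(b+o(1))w_i$. Multiplying (15) by $u_n^T$ yields
$$u_n^TF(y)=-(b+o(1))t_iw_i.$$
The remainder in (14) is $O(t_iw_i/\varepsilon)=o(At_iw_i)$. Hence $d^{(i)}=\Delta_i(\xi+o(1))$, which completes the induction. ∎

To estimate the solution of (12), put $W_i=bAw_i$. Since $t_i^2=w_1+\dots+w_i$,
$$W_1=a^2bA^3\varepsilon^4,\qquad W_{i+1}=(W_1+\dots+W_i)(2+W_i)W_i.$$
By induction, $W_i$ is a polynomial in $W_1$ with nonnegative coefficients. Its lowest term is $2^{i-1}W_1^i$ and its highest term is $W_1^{3^{i-1}}$. Writing $q=\varepsilon^4/\sigma^3\asymp W_1$, we obtain
$$w_i\asymp\sigma\max\{q^i,q^{3^{i-1}}\},\tag{16}$$
$$w_m\sim(bA)^{-1}(a^2bA^3\varepsilon^4)^{3^{m-1}}\quad\text{if }q\to\infty.\tag{17}$$
In particular,
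$$\sigma=\varepsilon^{\beta/2},\quad2<\beta<\hat\delta_m\quad\Longrightarrow\quad w_i\asymp\varepsilon^{p_i(\beta)}\ \ (1\le i\le m)\ \text{ and }\ t_m\to0.\tag{18}$$

### 4.2. Sharpness along whole sequences

**Theorem 4.2.** *Fix $m$, $\delta$ and the other parameters of Algorithm 2.1. In each case below, there is a system in $\mathbb R^2$ that satisfies Assumption 3.1 at a point $x^*$ and has the stated property.*

*(a) If $0<\delta<\delta_m$, an infinite run of the algorithm converges to $x^*$ with $\operatorname{dist}(x_{k+1})\asymp\operatorname{dist}(x_k)^{p_m(\delta)}$.*

*(b) If $\delta\ge\delta_m$, an infinite run converges to $x^*$ with every step accepted and $\operatorname{dist}(x_{k+1})=\theta_0\operatorname{dist}(x_k)$.*

*(c) If $\delta\ge\delta_m$ and $\mu>0$ is fixed, the map $x\mapsto x^+$ has cycles of period two, consisting of nonsolutions, in every neighbourhood of $x^*$.*

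As in many counterexamples in optimization (compare [13]), we construct the iterates first and then fit a function to them.

*Proof.* If $\delta\le2$, take $F(x_1,x_2)=(x_1+x_1^2,0)$. Only the first coordinate moves. Write $x>0$ for its value at the start of an iteration, and put $j=1+2x$. An inner step maps $y\in(0,x]$ to
$$y\,\frac{\lambda+j(2x-y)}{j^2+\lambda}\asymp y(x^\delta+x).$$
Together with Theorem 3.4(b), this proves (a) for $\delta\le2$. From now on $\delta>2$.

*One iteration.* On the annulus $1/2<\|x\|<3/2$, let
$$G(x)=x-x/\|x\|.$$
Its zeros form the unit circle, and $\|G(x)\|=\operatorname{dist}(x)$. Moreover,
$$G(1+h_1,h_2)=(h_1+h_2^2/2,\ h_1h_2)+O(\|h\|^3).$$
At the zero $(1,0)$, the vectors $\xi=(0,1)$ and $\eta=(0,-1)$ give $\nu=(1/2,0)$ and $b=1/2$. Put $\beta=\min\{\delta,\delta_m\}$ and
$$x=(1+\varepsilon,0),\qquad\sigma=\varepsilon^{\beta/2},\qquad\lambda=\mu\varepsilon^\delta,\qquad H=\begin{pmatrix}1&0\\-a\varepsilon&-\sigma\end{pmatrix}.$$
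These data satisfy Lemma 4.1 for $G$. Since that lemma applies to every sequence, its conclusions are uniform for $a$ and $\mu$ in compact subsets of $(0,\infty)$. By (13) and (18),
$$\|x^{(i)}\|-1\sim w_i/2\asymp\varepsilon^{p_i(\beta)}.$$

If $\delta<\delta_m$, take $a=1$. If $\delta\ge\delta_m$, then (17) shows that $(\|x^+\|-1)/\varepsilon$ is asymptotic to $a^{2\cdot3^{m-1}}$ times a factor that is independent of $a$ and lies between two positive constants. Given $\theta>0$, the intermediate value theorem therefore provides $a$ in a fixed compact subset of $(0,\infty)$ such that
$$\|x^+\|-1=\theta\varepsilon.\tag{19}$$

In both cases, the following hold as $\varepsilon\to0$.

- **(P1)** For $0<i<m$, we have $0<\operatorname{dist}(x^{(i)})=o(\varepsilon)$, because $p_i(\beta)>1$.
- **(P2)** Step $d^{(i)}$ increases the polar angle by $\Delta_i(1+o(1))$. The total increase is $O(\sqrt\varepsilon)$, because $t_m^2=\sum w_i=O(\varepsilon)$. Also $\operatorname{dist}(x^+)=o(\Delta_{m-1})$, because $w_m\le2t_m\Delta_{m-1}$.

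For orthogonal $R$ we have $G(Rx)=RG(x)$. Replacing $(x,H)$ by $(Rx,RHR^T)$ thus replaces every $x^{(i)}$ by $Rx^{(i)}$.

*The iterates for (a) and (b).* Start with a small $\varepsilon=e_0$. Repeat the construction, suitably rotated, with $\mu_k=\max\{4^{-k}\mu_0,M\}$. In case (b), take $\theta=\theta_0$. This gives points $x_k$, matrices $H_k$ and distances $e_k$ with $e_{k+1}\le\theta_0e_k$. By (P2), the total change of angle is small and $x_k$ converges to a point $x^*$ of the circle.

The open discs $D_k$ with centres $x_k$ and radii $e_k/2$ are disjoint. An intermediate point $x_k^{(i)}$, $0<i<m$, lies in none of them. For $D_j$ with $j\le k$, this follows from (P1). For $j>k$, (P2) shows that its angular separation from $x_j$ is much larger than $e_{k+1}\ge e_j$.

*The iterates for (c).* Take $x^*=(1,0)$ and $\theta=1$ in (19). A reflection $R$ through a line containing the origin exchanges $x$ and $x^+$. Assign the matrix $H$ to $x$ and $RHR^T$ to $x^+$. This gives a cycle of period two. By (P1) and (P2), the discs of radius $\varepsilon/2$ around its two points are disjoint and contain no intermediate point.

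Repeat this for a sequence $\varepsilon_j\to0$. Choose $\varepsilon_{j+1}$ smaller than a quarter of the least distance from the circle of any point used so far. All discs are then disjoint and avoid all intermediate points.

*The function.* Let $\chi:\mathbb R^2\to[0,1]$ be smooth, equal to one near the origin, and supported in the open disc of radius $1/2$. For each centre $x$ above, with distance $\varepsilon$ and assigned matrix $H$, put
$$\psi_x(y)=\chi\big((y-x)/\varepsilon\big)\,(H-G'(x))(y-x),\qquad F=G+\sum_x\psi_x.$$
Since $\|H-G'(x)\|=O(\varepsilon)$, the norms of $\psi_x$, $\psi_x'$ and $\psi_x''$ are $O(\varepsilon^2)$, $O(\varepsilon)$ and $O(1)$. The supports are disjoint. Hence the series converges in $C^1$, and $F'$ is Lipschitz continuous. If the first $\varepsilon$ is small, then $\|F(y)-G(y)\|\le\frac12\|G(y)\|$, so $F$ has the same zeros and satisfies the error bound.

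Finally, $F=G$ at all centres and intermediate points, and $F'=H$ at each centre. The constructed steps are therefore the steps (2) for $F$. In (a) and (b), Lemma 2.2 shows that Algorithm 2.1 accepts them and produces the prescribed $\mu_k$. ∎

In (a) we have $\log(1/\operatorname{dist}(x_k))\asymp p_m(\delta)^k$. So the order cannot be improved even in the weaker sense of R-order.

## 5. Smooth systems

The examples of Section 4 are adapted to $m$ and $\delta$. We now fix a $C^2$ system satisfying Assumption 3.1, with $0<r<n$, and study single iterations near $x^*$.

### 5.1. Elliptic and resonant solutions

Put $\ell=n-r$ and $\mathcal N=(\ker J_*)^\perp$. Let the columns of $V$ and $U$ be orthonormal bases of $\ker J_*$ and $\ker J_*^T$, respectively. Define
$$S(z)=U^TB(z,\cdot)V\in\mathbb R^{\ell\times\ell}\qquad(z\in\mathcal N).$$

**Definition 5.1.** We call $B$ *elliptic* if $S(z)$ is invertible for every nonzero $z\in\mathcal N$. We call $B$ *resonant* if there are unit vectors $z\in\mathcal N$, $\xi\in\ker J_*$ and $\eta\in\ker J_*^T$ such that
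$$\operatorname{rank}S(z)=\ell-1,\qquad S(z)V^T\xi=0,\qquad\eta^TUS(z)=0,\qquad\eta^TB(z,z)\ne0,\qquad b\ne0,$$
where $b$ is given by (11).

In the resonant case, we choose the sign of $\eta$ and then that of $\xi$ so that $\eta^TB(z,z)>0$ and $b>0$. The adjugate of $S(z)$ is $\alpha V^T\xi\eta^TU$ for some $\alpha\ne0$. By Jacobi's formula,
$$\frac{d}{d\vartheta}\det S(z-\vartheta\nu)\Big|_{\vartheta=0}=\alpha b\ne0.\tag{20}$$
Limits below are taken over nonsolutions $x$ for which $x^+$ is defined.

**Theorem 5.2.** *Let $F$ be $C^2$ and satisfy Assumption 3.1, with $0<r<n$.*

*(a) If $B$ is elliptic, then $J(x)$ is invertible at every nonsolution near $x^*$, and*
$$\operatorname{dist}(x^+)\le C\operatorname{dist}(x)\,(\lambda+\operatorname{dist}(x))^m\qquad(0\le\lambda\le1).$$
*Thus order $m+1$ holds for every $\delta\ge1$, and also for $\lambda=0$.*

*(b) Let $B$ be resonant, and fix $\mu>0$. If $2<\delta<\hat\delta_m$, then*
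$$0<\limsup_{x\to x^*}\frac{\operatorname{dist}(x^+)}{\operatorname{dist}(x)^{p_m(\delta)}}<\infty.$$
*If $\delta\ge\hat\delta_m$, or if $\lambda=0$, then $\limsup_{x\to x^*}\operatorname{dist}(x^+)>0$.*

*Proof.* (a) It suffices to show that $\sigma_n(J(x))\ge\operatorname{dist}(x)/C$ near $x^*$, since Lemma 3.3 then applies with $s=e$.

Suppose not. Then there are $x_k\to x^*$, with $e_k=\operatorname{dist}(x_k)>0$, and unit vectors $\zeta_k$ with $J(x_k)\zeta_k=o(e_k)$. Let $\bar x_k$ be nearest solutions. Along a subsequence, $\zeta_k\to\zeta\in\ker J_*$ and $(x_k-\bar x_k)/e_k\to h$. The error bound gives $\|J_*h\|\ge c$, so the component $z$ of $h$ in $\mathcal N$ is nonzero.

Let $Q_k$ be the orthogonal projector onto $\ker J(\bar x_k)^T$. By (4), $Q_k\to Q_*$. Since $J(x_k)=J(\bar x_k)+e_k(B(h,\cdot)+o(1))$, equation (10) gives
$$0=\lim_k e_k^{-1}Q_kJ(x_k)\zeta_k=Q_*B(h,\zeta)=Q_*B(z,\zeta).$$
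So $S(z)$ is singular, a contradiction.

(b) Let $0<\sigma=o(\varepsilon)$ be given. We first find points $x$ that satisfy (i)–(iii) of Lemma 4.1 with $H=J(x)$.

Put $x=x^*+\varepsilon(z-\vartheta\nu)$, with $|\vartheta|\le1$. Complete $V$ and $U$ to orthonormal bases in which $J_*=\operatorname{diag}(\Sigma,0)$, with $\Sigma$ invertible. Block elimination gives
$$J(x)=(I+O(\varepsilon))\begin{pmatrix}\Sigma+O(\varepsilon)&0\\0&\varepsilon\tilde S\end{pmatrix}(I+O(\varepsilon)),\qquad\tilde S=S(z-\vartheta\nu)+o(1).\tag{21}$$
The estimates are uniform in $\vartheta$, and $\tilde S$ is continuous in $\vartheta$. By (20) and the intermediate value theorem, we can choose $\vartheta\to0$ so that $\det\tilde S=\alpha\sigma/\varepsilon$. Then
$$\sigma(\varepsilon\tilde S)^{-1}=\alpha^{-1}\operatorname{adj}\tilde S\to V^T\xi\eta^TU.$$
Together with (21) and $\operatorname{rank}S(z)=\ell-1$, this gives (ii). Condition (i) is clear, and (iii) holds because $a\to\frac12\eta^TB(z,z)>0$. Also $\operatorname{dist}(x)\asymp\varepsilon$, since $J_*z\ne0$. Lemma 4.1 now shows that
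$$\operatorname{dist}(x^+)\asymp w_m\qquad\text{whenever }\lambda=O(\sigma^2)\text{ and }t_m\to0.\tag{22}$$

For $2<\delta<\hat\delta_m$, take $\sigma=\varepsilon^{\delta/2}$. The assertion follows from (18), (22) and (9).

Now let $\delta\ge\hat\delta_m$ or $\lambda=0$, and suppose that
$$\omega(\varepsilon)=\varepsilon+\sup\{\operatorname{dist}(x^+):\|x-x^*\|\le2\varepsilon\}\to0.$$
Define $\sigma$ by $\sigma(\varepsilon^4/\sigma^3)^{3^{m-1}}=\sqrt{\omega(\varepsilon)}$. Since $\varepsilon\le\sqrt\omega\le1$ for small $\varepsilon$, we have $\varepsilon^{\hat\delta_m/2}\le\sigma\le\varepsilon^{\delta_m/2}$. Hence $\sigma=o(\varepsilon)$, $\lambda=O(\sigma^2)$ and $q\ge1$. By (16), $t_m^2\asymp w_m\asymp\sqrt\omega\to0$. Then (22) gives $\sqrt\omega\le C\omega$, which is impossible. ∎

**Example 5.3.** Let
$$F(x)=\big(x_1,\ \ x_2+x_3^2,\ \ x_1^2-x_3(x_2+x_3^2)\big),\qquad x^*=0.$$
The first two components define the solution curve and have independent gradients, so the error bound holds. The vectors $z=(1,0,0)$ and $\xi=\eta=(0,0,1)$ give $S(z)=0$, $\eta^TB(z,z)=2$ and $b=1$. Thus $B$ is resonant.

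Take $\delta=2.8$, which exceeds $\hat\delta_3=36/13$. The classical LM method converges from every nearby point with order at least $1.2$. For each $m\ge3$, the trial step of the $m$-step method carries some points arbitrarily close to the origin at least a fixed distance away from the solution set.

### 5.2. Which case is generic

Fix $J_*$ of rank $0<r<n$. Let $\mathcal B$ be the linear space of symmetric bilinear maps $\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ satisfying (10). These are exactly the second derivatives compatible with Assumption 3.1.

To realize a given $B\in\mathcal B$, write $h=x-x^*=h_1+h_2$ with $h_1\in\mathcal N$ and $h_2\in\ker J_*$, and put
$$g=J_*h+\tfrac12(I-Q_*)B(h,h),\qquad F=g+Q_*B\big(J_*^\dagger g,\tfrac12h_1+h_2\big).$$
Then $F'(x^*)=J_*$ and $F''(x^*)=B$. The maps $F$ and $g$ have the same zeros, and $\|F\|\ge\|g\|$. Near $x^*$, the map $g$ is a submersion into the range of $J_*$, which gives the error bound.

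Write $\ell=2^{4j+k}\ell'$ with $\ell'$ odd and $0\le k\le3$. The *Radon–Hurwitz number* of $\ell$ is $\rho(\ell)=8j+2^k$. We use the theorem of Adams, Lax and Phillips [14]: the largest dimension of a linear space of real $\ell\times\ell$ matrices whose nonzero members are all invertible is $\rho(\ell)$.

**Theorem 5.4.** *The elliptic and the resonant elements form disjoint open subsets of $\mathcal B$, and their union is dense. Elliptic elements exist if and only if $r\le\rho(n-r)$. Consequently, if $r>\rho(n-r)$, the conclusions of Theorem 5.2(b) hold, for all $m$, whenever $F''(x^*)$ lies in a certain open dense subset of $\mathcal B$.*

*Proof.* Disjointness is clear. Ellipticity is an open condition because the unit sphere of $\mathcal N$ is compact.

Let $B$ be resonant. The simple zero in (20) persists under small changes of $B$. At the perturbed zero the matrix still has rank $\ell-1$, and its null vectors are close to the original ones. The two nonvanishing conditions therefore persist, so resonance is an open condition.

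For the remaining claims, note that three parts of $B$ can be prescribed independently:

- the linear map $S:\mathcal N\to\mathbb R^{\ell\times\ell}$;
- the restriction of $B$ to $\mathcal N\times\mathcal N$;
- its restriction to $\ker J_*\times\ker J_*$, with values in the range of $J_*$.

Since $\dim\mathcal N=r$, the criterion for the existence of elliptic elements follows from [14].

If $r=1$, elliptic elements are dense because invertible matrices are dense. Let $r\ge2$, and let $B$ not be elliptic. Choose a unit $z\in\mathcal N$ with $S(z)$ singular, and a unit $z'\in\mathcal N$ orthogonal to $z$. Make the following arbitrarily small changes in order.

1. Change $S(z)$ so that it has rank $\ell-1$. This determines $\xi$ and $\eta$ up to sign.
2. Change $S(z')$ so that $\eta^TB(z',\xi)\ne0$.
3. Add a multiple of $J_*z'$ to $B(\xi,\xi)$. This moves $\nu$ in the direction $z'$, so we can arrange that $b\ne0$.
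4. Change $B(z,z)$ so that $\eta^TB(z,z)\ne0$.

The resulting element is resonant. ∎

Since $\rho(\ell)=1$ for odd $\ell$ and $\rho(\ell)\le\ell$ always, resonance is generic if $n-r$ is odd and $r\ge2$, and also if $n/2<r<n$.

### 5.3. The lower bound on the LM parameter

Algorithm 2.1 keeps $\mu_k$ above a constant $M$. The next result measures the effect of a small $\mu$ within the range of exponents used in [1].

**Corollary 5.5.** *In the setting of Theorem 5.2, let $B$ be resonant and $1\le\delta\le2$. Let $R(\mu)$ be the supremum of the radii $R$ such that $x^+$ is defined and $\operatorname{dist}(x^+)\le\frac12\operatorname{dist}(x)$ for all nonsolutions with $\|x-x^*\|\le R$. Then*
$$R(\mu)\asymp\mu^{1/(\delta_m-\delta)}\qquad(\mu\to0).$$

*Proof.* For the lower bound, fix a large $\Lambda$ and put $s=\Lambda e^{\delta_m/2}$. If $\|x-x^*\|^{\delta_m-\delta}\le c^\delta\mu/\Lambda^2$, then $\lambda\ge c^\delta\mu e^\delta\ge s^2$. For small $\mu$, we also have $\lambda e\le s\le e$ and $q\ge1$. Lemma 3.3 with $K=1$ gives
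$$\operatorname{dist}(x^+)\le C\Lambda^{1-3^m}e.$$
Here $C$ is independent of $\Lambda$, so the right side is at most $e/2$ if $\Lambda$ is large.

For the upper bound, fix a small $\Lambda>0$. Define $\varepsilon$ by $\varepsilon^{\delta_m-\delta}=\mu/\Lambda^2$, and put $\sigma=\Lambda\varepsilon^{\delta_m/2}$. At the points constructed in the proof of Theorem 5.2(b), we have $\lambda/\sigma^2\to\|J_*z\|^\delta$ and $t_m\to0$. For small $\mu$, (13) and (17) give
$$\operatorname{dist}(x^+)\ge C^{-1}\Lambda^{1-3^m}\operatorname{dist}(x),$$
again with $C$ independent of $\Lambda$. If $\Lambda$ is small, this implies $R(\mu)\le2\varepsilon$. ∎

For $\delta=2$, the radius has order $\mu$ with one step, $\mu^{4/3}$ with two, and $\mu^{13/9}$ with three. The exponent tends to $3/2$ as $m\to\infty$.

## 6. Conclusions

Under a Lipschitz Jacobian and a local error bound, the $m$-step LM method is guaranteed to converge superlinearly exactly for $0<\delta<\delta_m$, and its worst-case order there is $p_m(\delta)$. Neither the order $m+1$ in [1] nor the interval $[1,2]$ on which it holds can be enlarged. For $C^2$ systems with a singular Jacobian, the Radon–Hurwitz number decides whether an open set of second derivatives can avoid the loss of order for $\delta>2$.

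The lower bounds for smooth systems concern single iterations from the worst nearby points, and do not describe typical runs. The whole-sequence examples for $\delta>2$ satisfy the local assumptions of [1], but are not claimed to be $C^2$.
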